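# A converse of the reversibility property for three tandem servers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reversing a line of single servers does not change its throughput. A converse is proved for a saturated line of three servers without buffers, with independent service times of finite mean and otherwise arbitrary distributions. Two pairs of end servers give the same throughput for every middle server exactly when they agree up to reversal, or when both pairs are nonoverlapping and have the same slower server. Middle servers with at most four possible service times suffice for the test. For phase-type end servers of order at most $n$, the exact throughputs under $8n+1$ suitable fixed middle servers determine the pair up to reversal, and at least $4n$ are needed.

## 1 Introduction

This study concerns the inverse problem for the integral equations of Muth [7]:

$$F_{I_2}(t)=1-\int_{x=0}^{\infty}F_{S_2}(x)F_{R_3}(x)\,dF_{S_1}(x+t)\qquad\text{for } t\ge0 \tag{1}$$

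$$F_{R_3}(t)=1-\int_{x=0}^{\infty}F_{I_2}(x)\,dF_{S_3}(x+t)\qquad\text{for } t\ge0 \tag{2}$$

They describe three servers in series with no buffers, an unlimited supply of jobs, and blocking after service. All service times are independent, and those at server $j$ are distributed as $S_j$, which has finite mean. The unknowns are the cumulative distribution functions (cdfs) of the idle time $I_2$ of the second server and the residual service time $R_3$ of the third.

Throughputs for special distributions were obtained in [7] and [8]. Alkaff [1] solved the equations for phase-type (PH) end servers and observed that the middle server can be left arbitrary. A pair of end servers thus defines a function that assigns a throughput to each middle server. It is natural to ask whether this function determines the pair.

It cannot determine the order of the two servers. By the reversibility property of Yamazaki and Sakasegawa [13] and Muth [6], a line of single servers and its reversal have the same throughput. Later work gives further sufficient conditions for equal performance, for example with deterministic multi-server stations [12] or two exponential stations [4]. Work on inverse problems in queues [2], [3] uses observations such as delays and queue lengths. For two exponential servers, end-to-end data identify the rates only up to order [14]. No converse of the reversibility property for general distributions appears to be known.

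This paper gives such a converse for three servers (Result 5.3). Reversal is the only ambiguity, unless one end server is almost surely at least as slow as the other. Such service times are called nonoverlapping [11], and in that case the faster server has no effect on the throughput. Atoms, singular parts and heavy tails are all allowed. For PH end servers, the reduction in [1] then shows that the number of middle servers needed grows linearly with the order (Result 6.1).

Analogous questions are whether principal minors determine a matrix up to diagonal similarity and transposition [5], and whether occupation laws determine a finite Markov chain up to time reversal [9]. Both answers involve conditions that exclude special blocks. Neither is used here.

## 2 The mean cycle time and the reversed line

Write $A=S_1$ and $B=S_3$. From here on, cdfs are taken to be left-continuous:

$$F(t)=\Pr(A<t),\qquad G(t)=\Pr(B<t),\qquad M(t)=\Pr(S_2<t)$$

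Jumps are written $\Delta F(t)=\Pr(A=t)$. All functions of time are set to zero on $(-\infty,0]$. The end servers form the *pair* $(F,G)$, whose *reversal* is $(G,F)$. A hat marks a quantity computed for the reversal, and a star marks one computed for a second pair $(F^*,G^*)$.

Suppose that server 3 has residual work $R_k$ when a job enters server 2. The job stays in server 2 for a time $W_k$, after which server 2 is idle for a time $I_k$, where

$$W_k=\max(S_{2,k},R_k),\qquad I_k=(A_k-W_k)^+,\qquad R_{k+1}=(B_k-I_k)^+ \tag{3}$$

Equations (1) and (2) express the stationarity of (3). For $t>0$, the event $R_{k+1}<t$ occurs exactly when $B_k<t$ or $W_k<t+A_k-B_k$. A stationary cdf $r$ of $R_k$ therefore satisfies

$$r=G+K(Mr),\qquad K\phi(t)=E[\phi(t+A-B);\,B\ge t] \tag{4}$$

This form is valid with atoms, and also when $S_2$ may be infinite. Starting from $R_0=\infty$, the cdfs of $R_k$ increase to the solution

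$$r_M=G+K(MG)+K(MK(MG))+\cdots \tag{5}$$

Each term is dominated by the corresponding term for $S_2=0$, and those terms have sum at most 1. Hence pointwise convergence of $M$ implies pointwise convergence of $r_M$.

Let $R,W,I$ be the corresponding stationary variables. Then $W$ has cdf $Mr_M$, and $r_M(t)=E\,G(t+I)$ for $t>0$. When $ES_2<\infty$, the throughput is the reciprocal of the mean cycle time

$$c(M)=E\max(A,S_2,R)=\int_0^\infty(1-FMr_M)\,dt \tag{6}$$

The operators of the line and of its reversal are adjoint. For bounded $\psi$ and integrable $\phi$,

$$\int_0^\infty\psi\,K\phi\,dt=E\int_0^\infty\psi(B-x)\phi(A-x)\,dx=\int_0^\infty\phi\,\hat K\psi\,dt \tag{7}$$

**Result 2.1**. For cdfs $M$ and $N$ with finite means,

$$c(N)-c(M)=\int_0^\infty(M-N)\,r_M\,\hat r_N\,dt \tag{8}$$

To prove this, put $\phi=Mr_M-Nr_N$, which is integrable. By (4), $\phi-NK\phi=(M-N)r_M$ and $F=\hat r_N-\hat K(N\hat r_N)$. Then (6) and (7) give $c(N)-c(M)=\int F\phi=\int\hat r_N(\phi-NK\phi)$, which is (8).

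In particular, $|c(N)-c(M)|\le\int|M-N|\,dt$.

**Definition 2.1**. A *probe* is a function $M=w_11_{(s_1,\infty)}+w_21_{(s_2,\infty)}$ with $s_i,w_i\ge0$ and $w_1+w_2<1$. It is the cdf of a service time with values $s_1,s_2,\infty$. Two pairs are *equivalent* if they have the same product $r_M\hat r_M$ for every probe $M$. A quantity is *invariant* if equivalent pairs share it.

Every pair is equivalent to its reversal.

**Result 2.2**. If two pairs have the same $c$ whenever $S_2$ takes at most four values, all finite, then they are equivalent.

For the proof, let $M$ be the cdf of a service time with at most three finite values. Put $N=(1-\varepsilon)M+\varepsilon1_{(s,\infty)}$ in (8), divide by $\varepsilon$, and let $\varepsilon\to0$. The two pairs then have the same value of

$$\int_0^\infty\big(M-1_{(s,\infty)}\big)\,r_M\hat r_M\,dt$$

The left derivative in $s$ is $r_M(s)\hat r_M(s)$. Sending one of the three values to infinity gives every probe.

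## 3 The invariants of the end servers

The probe $M=0$ shows that $\Pi=FG$ is invariant. Let $m$ be the largest $s\ge0$ with $\Pi(s)=0$.

The measures below are restricted to $(m,\infty)$, and $\mu(\phi)$ means $\int\phi\,d\mu$. A function is *admissible* if it is bounded, Borel, and zero on $(-\infty,\theta]$ for some $\theta>m$.

Define measures

$$d\alpha=G\,dF,\qquad d\beta=F\,dG,\qquad \rho=\alpha+\beta,\qquad\delta=\alpha-\beta$$

and let $\kappa$ be the atomic measure with $\kappa\{s\}=\Delta F(s)\Delta G(s)$. Then

$$d\Pi=d\rho+d\kappa,\qquad\alpha\{s\}\beta\{s\}=\Pi(s)\kappa\{s\} \tag{9}$$

For $s>m$, define the kernels

$$Q_s(\phi)=\frac{K(G\phi)(s)}{G(s)},\qquad\hat Q_s(\phi)=\frac{\hat K(F\phi)(s)}{F(s)},\qquad Y=Q+\hat Q,\qquad Z=Q-\hat Q$$

The function $s\mapsto Q_s(\phi)$ is written $Q\phi$, and likewise for the other kernels. Reversal fixes $\rho,\kappa,Y$ and changes the signs of $\delta$ and $Z$.

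The atoms of the kernels satisfy

$$\frac{Q_s\{t\}}{\Pi(t)}=\frac{\Pr(B\ge s,\ A-B=t-s)}{G(s)F(t)}=\frac{\hat Q_t\{s\}}{\Pi(s)} \tag{10}$$

Thus $y(s,t)=Y_s\{t\}/\Pi(t)$ is symmetric, $z(s,t)=Z_s\{t\}/\Pi(t)$ is antisymmetric, and $Q_s\{s\}=\hat Q_s\{s\}=\kappa[s,\infty)$.

Identities for probes will be extended to admissible functions as follows. Let $\mu$ be a finite signed measure on $(\theta,\infty)^2$ such that $\iint M(s)M(t)\,d\mu=0$ for all probes with $s_1,s_2\ge\theta$. The coefficient of $w_1w_2$ shows that the symmetrization of $\mu$ vanishes on all upper quadrants, so it is zero. The identity therefore holds for every bounded Borel function. Linear identities extend in the same way.

**Result 3.1**. The kernel $Y$ and the measures $\kappa,\rho$ are invariant. For $s>m$ and admissible $\phi$, so is

$$Z_s(\phi)^2-2Z_s(\phi\,Z\phi) \tag{11}$$

To see this, take an admissible probe $M$. By (5), $r_{wM}/G=1+wQM+w^2Q(MQM)+\cdots$ on $(m,\infty)$. In $r_{wM}\hat r_{wM}/\Pi$, the coefficient of $w$ is $YM$, and the coefficient of $w^2$ is

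$$\tfrac12Y(MYM)+\tfrac14(YM)^2+\tfrac12Z(MZM)-\tfrac14(ZM)^2$$

This gives the invariance of $Y$ and then of (11). Finally, $Y_s\{s\}=2\kappa[s,\infty)$ determines $\kappa$, and (9) determines $\rho$.

**Result 3.2**. For admissible $\phi$, the following quantity is invariant:

$$\delta(\phi)^2+2\delta(\phi\,Z\phi)+\sum_{s\ne t}\phi(s)\phi(t)\,\delta\{s\}\Big(\rho\{t\}z(s,t)-\tfrac12\delta\{t\}y(s,t)\Big) \tag{12}$$

Expression (12) is the integral of $\phi(s)\phi(t)$ against a signed measure. It is therefore enough to treat continuously differentiable $\phi$ with compact support in $(m,\infty)$.

Apply the product rule for left-continuous functions of bounded variation to $x\mapsto(\phi F)(B+x)\,(\phi G)(A+x)$ on $(-\infty,0]$. Taking expectations yields

$$\begin{aligned}(\beta+\kappa)(\phi)\,(\alpha+\kappa)(\phi)={}&\int K(G\phi)\,d(\phi F)+\int\hat K(F\phi)\,d(\phi G)\\&+\sum_{s,t}\phi(s)\phi(t)\,\Delta F(s)\Delta G(t)\Pr(B\ge s,\ A-B=t-s)\end{aligned}$$

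The left side is $\big((\tfrac12\rho+\kappa)(\phi)\big)^2-\tfrac14\delta(\phi)^2$. The two integrals add up to

$$\int\Pi\,Y\phi\,d\phi+\alpha(\phi Q\phi)+\beta(\phi\hat Q\phi)=\int\Pi\,Y\phi\,d\phi+\tfrac12\rho(\phi Y\phi)+\tfrac12\delta(\phi Z\phi)$$

By (10), the sum equals $\frac12\sum\phi(s)\phi(t)\alpha\{s\}\beta\{t\}(y+z)(s,t)$. Its diagonal terms are invariant by (9). By the symmetries of $y$ and $z$, the remaining terms add up to

$$\tfrac18\sum_{s\ne t}\phi(s)\phi(t)\Big(\big(\rho\{s\}\rho\{t\}-\delta\{s\}\delta\{t\}\big)y(s,t)+2\delta\{s\}\rho\{t\}z(s,t)\Big)$$

Collecting the terms that contain $\delta$ expresses one quarter of (12) through invariants, which completes the proof.

The second terms of (11) and (12) have opposite signs. This will be used to handle an atom shared by the two end servers.

## 4 The upper tails of equivalent pairs

Fix $\sigma\in(m,\infty]$, and let $J=(s_0,\sigma)$ with $m<s_0<\sigma$. Write $\|\cdot\|$ for total variation on $J$. The symbols $O$ and $o$ refer to $s_0\uparrow\sigma$, and for measures they are understood in this norm. A *unit function* is a Borel function that vanishes off $J$ and satisfies $|\phi|\le1$. All estimates are uniform over unit functions. Every fixed finite measure has norm $o(1)$, and $1/\Pi=O(1)$ on $J$.

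Put

$$\gamma_1=\Delta F(\sigma)/F(\sigma),\qquad\gamma_3=\Delta G(\sigma)/G(\sigma)$$

with $\gamma_1=\gamma_3=0$ when $\sigma=\infty$.

**Result 4.1**. Let two pairs be equivalent. If $\sigma<\infty$, assume that $F=F^*$ and $G=G^*$ on $[\sigma,\infty)$. Put $a=\|\delta-\delta^*\|$. Then:

- (i) $\|dF-dF^*\|+\|dG-dG^*\|=O(a)$.
- (ii) $\sup_{s\in J}\|Z_s-Z^*_s\|=O(a)$, and this supremum is $o(a)$ if $\gamma_1=\gamma_3=0$.
- (iii) If $\sigma<\infty$, then $(\gamma_1-\gamma_3)a=o(a)$ and $Z_\sigma-Z^*_\sigma=\frac12(\gamma_1+\gamma_3)(\delta-\delta^*)+o(a)$.

Let $D$ be the left side of (i). Then $|F-F^*|$ and $|G-G^*|$ are at most $D$ on $J$. Since $\rho=\rho^*$,

$$\alpha-\alpha^*=\beta^*-\beta=\tfrac12(\delta-\delta^*)$$

The identity $G\,(dF-dF^*)=d(\alpha-\alpha^*)+(G^*-G)\,dF^*$ and its reversed version give $D\le O(a)+o(D)$. This proves (i).

For (ii) and (iii), let $s\in J$ or $s=\sigma<\infty$, and let $\phi$ be a unit function. Since $Q_s\{s\}$ is invariant, assume $\phi(s)=0$ when estimating $Q_s(\phi)-Q_s^*(\phi)$. Write

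$$Q_s(\phi)=\iint h(u,v)\,dF(u)\,dG(v),\qquad h(u,v)=1_{\{v\ge s\}}\frac{(G\phi)(s+u-v)}{G(s)}$$

Put $\ell=\sigma-s_0$, which may be infinite. The function $h$ is $O(1)$ and vanishes outside

$$H=\{(u,v):u,v>s_0,\ 0<|u-v|<\ell\}$$

In both the finite and the infinite case, $\Pr((A,B)\in H)=o(1)$. Pass to the second pair in three steps.

1. Replacing $G$ by $G^*$ inside $h$ changes $h$ by $O(D)$ on $H$. The integral changes by $o(D)$.
2. Replacing $dF$ by $dF^*$ involves only $u\in J$, and hence only $v\in(s_0,\sigma+\ell)$. The integral changes by $O(D)(\gamma_3+o(1))$.
3. Replacing $dG$ by $dG^*$ changes it by $O(D)(\gamma_1+o(1))$, for the same reason.

The same estimates hold for $\hat Q$, which proves (ii).

When $s=\sigma$, the line $v=\sigma$ contributes exactly $\gamma_3\alpha(\phi)$ to the integral. On $v>\sigma$, steps 1 and 2 cost $o(D)$ and step 3 changes nothing. Therefore

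$$Q_\sigma-Q_\sigma^*=\tfrac12\gamma_3(\delta-\delta^*)+o(a),\qquad\hat Q_\sigma-\hat Q^*_\sigma=-\tfrac12\gamma_1(\delta-\delta^*)+o(a)$$

The left sides add up to zero because $Y$ is invariant. Adding and subtracting the two relations gives (iii).

**Result 4.2**. For finite signed measures $\xi,\eta$ on $J$, some unit function satisfies $|\xi(\phi)\eta(\phi)|\ge\|\xi\|\|\eta\|/8$.

Indeed, choose unit functions with $\xi(\phi_1)=\|\xi\|$ and $\eta(\phi_2)=\|\eta\|$. If $|\eta(\phi_1)|\ge\|\eta\|/4$ or $|\xi(\phi_2)|\ge\|\xi\|/4$, one of them works. Otherwise their average gives at least $(3/8)^2\|\xi\|\|\eta\|$.

**Result 4.3**. Let two pairs be equivalent. Then either $F=G=F^*=G^*$ on $(m,\infty)$, or, after reversing the second pair if necessary, there is $s_0>m$ such that the pairs agree on $(s_0,\infty)$ and $F\not\equiv G$ there.

For the proof, let $\sigma$ be the smallest element of $[m,\infty]$ such that $F=G$ and $F^*=G^*$ on $(\sigma,\infty)$. All four cdfs equal $\sqrt\Pi$ on that interval, so assume $\sigma>m$. By the minimality of $\sigma$, it is enough to obtain agreement on $(s_0,\infty)$ for some $s_0<\sigma$.

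If $\sigma$ is finite, then

$$\gamma_1+\gamma_3=\rho\{\sigma\}/\Pi(\sigma),\qquad\gamma_1\gamma_3=\kappa\{\sigma\}/\Pi(\sigma)$$

Both are invariant. After a possible reversal, the two pairs thus have the same $\gamma_1$ and $\gamma_3$. Since $F(\sigma)=F(\sigma+)/(1+\gamma_1)$, and similarly for $G$, they agree on $[\sigma,\infty)$. So Result 4.1 applies whether or not $\sigma$ is finite.

If $\gamma_1\ne\gamma_3$, part (iii) gives $a=o(a)$. Then $a=0$ for $s_0$ near $\sigma$, and part (i) gives the agreement.

Now let $\gamma_1=\gamma_3=\gamma$. In this case Result 4.1 also applies with the second pair reversed. Put

$$\xi=\delta-\delta^*,\quad\eta=\delta+\delta^*,\quad a=\|\xi\|,\quad b=\|\eta\|,\quad Z^\pm=Z\pm Z^*$$

Uniformly for $s\in J$, part (ii) gives $Z_s^-=O(a)$ and $Z_s^+=O(b)$. For a unit function $\phi$, put

$$T(\phi)=\xi(\phi Z^+\phi)+\eta(\phi Z^-\phi)=2\delta(\phi Z\phi)-2\delta^*(\phi Z^*\phi)$$

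Subtract the values of (12) for the two pairs. In the double sum, use the identity

$$2(pq-p^*q^*)=(p-p^*)(q+q^*)+(p+p^*)(q-q^*)$$

The terms containing $z$ contribute $O(ab)\,\rho(J)$. The terms containing $y$ contribute at most $ab\sup y(s,t)$, with the supremum over distinct $s,t\in J$. By (10), that supremum is $O(\Pr((A,B)\in H))=o(1)$. Hence

$$\xi(\phi)\eta(\phi)+T(\phi)=o(ab) \tag{13}$$

If $\gamma=0$, part (ii) gives $T(\phi)=o(ab)$. If $\gamma>0$, subtract the values of (11) at $s=\sigma$ to get

$$Z^-_\sigma(\phi)Z^+_\sigma(\phi)=Z^-_\sigma(\phi Z^+\phi)+Z^+_\sigma(\phi Z^-\phi)$$

Here $Z_\sigma^-=\gamma\xi+o(a)$ and $Z_\sigma^+=\gamma\eta+o(b)$ by part (iii). In either case,

$$T(\phi)=\gamma\,\xi(\phi)\eta(\phi)+o(ab) \tag{14}$$

Equations (13) and (14) give $(1+\gamma)\xi(\phi)\eta(\phi)=o(ab)$. By Result 4.2, $ab=0$ for $s_0$ near $\sigma$. Part (i) then shows that the first pair agrees on $(s_0,\infty)$ with the second pair or with its reversal.

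## 5 The converse of reversibility

It remains to carry the agreement down to zero. Fix $\tau>0$ and consider probes with $s_1,s_2\ge\tau$. Since a probe gives positive probability to $S_2=\infty$, the numbers $q=\Pr(I=0)$ and $\hat q=\Pr(\hat I=0)$ are positive. Define

$$U(M)=\frac{E[G(\tau+I);\,I>0]}{q},\qquad\hat U(M)=\frac{E[F(\tau+\hat I);\,\hat I>0]}{\hat q}$$

**Result 5.1**. Let $\tau\ge m$ and $\Pr(A\le\tau)\Pr(B\le\tau)>0$. If there is a constant $\lambda>0$ with $U=\lambda\hat U$ for all these probes, then $F=G$ on $(\tau,\infty)$.

To prove this, define a measure by $\omega(\phi)=E[(G\phi)(A-(B-\tau)^+)]$. Take a probe with $s_1,s_2>\tau$. Since $W$ has cdf $Mr_M$,

$$q=1-\alpha(Mr_M/G),\qquad qU=\Pr\big(W<A-(B-\tau)^+\big)=\omega(Mr_M/G)$$

By (5), it follows that

$$U(wM)=w\,\omega(M)+w^2\big(\omega(MQM)+\omega(M)\alpha(M)\big)+O(w^3)$$

Compare this with the expansion of $\lambda\hat U(wM)$. The first coefficient gives $\omega=\lambda\hat\omega$ on $(\tau,\infty)$. The second, extended as in Section 3, then gives

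$$\omega(\phi Z\phi)+\omega(\phi)\delta(\phi)=0 \tag{15}$$

for every bounded Borel $\phi$ that vanishes on $(-\infty,\theta]$ for some $\theta>\tau$. Also, $\omega\ge\Pr(B\le\tau)\alpha$ and $\hat\omega\ge\Pr(A\le\tau)\beta$. Hence $|\delta|\le\rho\le C\omega$ on $(\tau,\infty)$ for some constant $C$.

Let $\sigma$ be the smallest element of $[\tau,\infty]$ with $F=G$ on $(\sigma,\infty)$, and suppose that $\sigma>\tau$. Result 4.1 will be applied to the pair and its own reversal, with $s_0>\tau$.

First let $\sigma=\infty$ or $\rho\{\sigma\}=0$. Then $\gamma_1=\gamma_3=0$, so part (ii) and (15) give $\omega(\phi)\delta(\phi)=o(\|\omega\|\|\delta\|)$ for unit functions. By Result 4.2, $\|\omega\|\|\delta\|=0$ for $s_0$ near $\sigma$. Since $|\delta|\le C\omega$, this means $\|\delta\|=0$.

Next let $\sigma<\infty$ and $\rho\{\sigma\}>0$, so that $\omega\{\sigma\}>0$. Since $Z_\sigma\{\sigma\}=0$, equation (15) for the function $1_{\{\sigma\}}$ gives $\delta\{\sigma\}=0$. Thus $\gamma_1=\gamma_3=\gamma$ and $F(\sigma)=G(\sigma)$, and part (iii) gives $Z_\sigma=\gamma\delta+o(\|\delta\|)$.

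Now apply (15) to $1_{\{\sigma\}}+w\phi$, where $\phi$ is a unit function. The coefficient of $w$ is

$$\omega\{\sigma\}\big(Z_\sigma(\phi)+\delta(\phi)\big)+\int_J\phi(t)Z_t\{\sigma\}\,\omega(dt)=0$$

The antisymmetry of $z$ gives $Z_t\{\sigma\}=O(\|Z_\sigma\|)=O(\|\delta\|)$, and $\omega(J)=o(1)$. Hence $(1+\gamma)\|\delta\|=o(\|\delta\|)$, and again $\|\delta\|=0$ for $s_0$ near $\sigma$.

In both cases, part (i) gives $F=G$ on $(s_0,\infty)$. This contradicts the choice of $\sigma$ and proves the result.

Suppose now that two equivalent pairs agree on $(\tau,\infty)$, for any $\tau>0$. Put

$$f=F-F^*,\quad g=G-G^*,\quad\bar F=\tfrac12(F+F^*),\quad\bar G=\tfrac12(G+G^*)$$

When $S_2\ge\tau$, replacing $A_k,B_k$ by $\max(A_k,\tau),\max(B_k,\tau)$ in (3) changes neither $W_k$ nor $I_k$. The two pairs therefore have the same distributions of $I$ and $\hat I$, and the same $U$ and $\hat U$. The equality of their products $r_M\hat r_M$ becomes

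$$E\,g(s+I)\;E\,\bar F(s+\hat I)+E\,f(s+\hat I)\;E\,\bar G(s+I)=0\qquad\text{for } s>0$$

Let $\nu$ be the supremum of $|f|+|g|$ on $(\tau-\varepsilon,\tau]$, and let $s$ lie in that interval. Then

$$|E\,g(s+I)-q\,g(s)|\le\nu\Pr(0<I<\varepsilon)$$

Left continuity gives $E\,\bar G(s+I)=q(\bar G(\tau)+U)+o(1)$ as $\varepsilon\to0$. The reversed quantities satisfy the same estimates. After division by $q\hat q$, each fixed probe thus gives

$$\big(\bar F(\tau)+\hat U\big)g(s)+\big(\bar G(\tau)+U\big)f(s)=o(\nu) \tag{16}$$

uniformly for $s\in(\tau-\varepsilon,\tau]$.

**Result 5.2**. Let two equivalent pairs agree on $(\tau,\infty)$, where $\tau\ge m$. Assume that $\bar F(\tau)\bar G(\tau)>0$ and that $F\not\equiv G$ on $(\tau,\infty)$. Then the pairs agree on $(\tau-\varepsilon,\infty)$ for some $\varepsilon>0$.

Here $\Pr(A\le\tau)=\bar F(\tau+)>0$, and likewise $\Pr(B\le\tau)>0$. Result 5.1 with $\lambda=\bar G(\tau)/\bar F(\tau)$ supplies a probe with $U\ne\lambda\hat U$. The probe $M=0$ has $U=\hat U=0$. These two probes give linearly independent coefficient vectors in (16). Solving for $f(s)$ and $g(s)$ gives $\nu=o(\nu)$, so $\nu=0$ for small $\varepsilon$.

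Call a pair *nonoverlapping* if $A\le B$ almost surely or $B\le A$ almost surely. Its *slower server* is then the one distributed as $\max(A,B)$.

**Result 5.3**. For two pairs of end servers with finite mean service times, the following are equivalent.

- (a) They give the same throughput for every middle server with finite mean.
- (b) They give the same throughput for every PH middle server.
- (c) They give the same throughput for every middle server with at most four possible service times.
- (d) They are equal up to reversal, or both are nonoverlapping and their slower servers have the same distribution.

Mixtures of Erlang cdfs approximate every cdf of finite mean in the distance $\int|M-N|\,dt$. So Result 2.1 shows that (a) and (b) are equivalent, and clearly (a) implies (c).

If $B\le A$ almost surely, then also $R\le A$ in (6), and $c=E\max(A,S_2)$. Together with the reversibility property [6], [13], this shows that (d) implies (a).

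Assume (c). The pairs are equivalent by Result 2.2, and (d) follows in three steps.

*Agreement above $m$.* In the first alternative of Result 4.3, the pairs already agree on $(m,\infty)$. In the second, let $\tau\ge m$ be minimal such that they agree on $(\tau,\infty)$. If $\tau>m$, Result 5.2 contradicts this minimality. So the pairs agree on $(m,\infty)$ in both cases.

*Agreement of one server.* Since $F(m)G(m)=F^*(m)G^*(m)=0$, each pair has a cdf that vanishes at $m$. If $\bar F(m)=0$, then $F=F^*$ everywhere. If $\bar G(m)=0$, then $G=G^*$ everywhere.

Otherwise the vanishing cdfs occupy opposite positions, and the pairs disagree at $m$. Result 5.2 then forces $F=G$ on $(m,\infty)$. Reversing the second pair preserves the agreement above $m$ and puts the vanishing cdfs in the same position. After reversing both pairs if necessary, it may therefore be assumed that $F=F^*$ everywhere.

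*Agreement of the other server.* If $B\le A$ almost surely in both pairs, then (d) holds. Otherwise, exchanging the names of the pairs if needed, $\Pr(B-A\ge\theta)>0$ for some $\theta>0$. Let $\tau\ge0$ be minimal such that $G=G^*$ on $(\tau,\infty)$, and suppose that $\tau>0$.

Use the probe $M=\frac121_{(\tau,\infty)}$. In the reversed line, a step with $S_2=\tau$ and $B-A\ge\theta$ gives

$$\hat R_{k+1}\le\big(\max(\tau,\hat R_k)-\theta\big)^+$$

The stationary $\hat R$ is finite, and every finite run of such steps has positive probability. Hence $\Pr(\hat R<\tau)>0$. This probability equals $\hat q(\bar F(\tau)+\hat U)$, so the coefficient of $g$ in (16) is positive. Since $f=0$, equation (16) gives $\nu=o(\nu)$, contrary to the minimality of $\tau$. Thus $\tau=0$ and $G=G^*$, which completes the proof.

## 6 The number of measurements for PH end servers

Let $\mathcal P_n$ be the class of pairs whose two distributions are PH of order at most $n$. As in [1], an atom at zero is allowed. Such cdfs are positive on $(0,\infty)$, so a pair in $\mathcal P_n$ is nonoverlapping only if one service time is identically zero. On $\mathcal P_n$, condition (d) therefore means equality up to reversal.

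The Laplace transform of each survival function is a strictly proper rational function. It can be written with a monic denominator of degree $n$ whose roots have negative real parts. In companion form, this gives

$$1-F(t)=\boldsymbol a_1e^{\boldsymbol T_1t}\boldsymbol u,\qquad1-G(t)=\boldsymbol a_3e^{\boldsymbol T_3t}\boldsymbol u\qquad\text{for } t>0$$

Here $\boldsymbol T_j$ is a stable $n\times n$ companion matrix, $\boldsymbol u=(0,\dots,0,1)^{\mathsf T}$, and the components of $e^{\boldsymbol T_jt}\boldsymbol u$ are linearly independent. A pair is described by $4n$ real parameters.

The reduction of [1] applies to this representation. From (4),

$$K\phi(t)=\left(\int_0^\infty\!\!\int_0^\infty\phi(v)\big(\boldsymbol a_1\boldsymbol T_1e^{\boldsymbol T_1(x+v)}\boldsymbol u\big)\,\boldsymbol a_3\boldsymbol T_3e^{\boldsymbol T_3x}\,dx\,dv\right)e^{\boldsymbol T_3t}\boldsymbol u$$

So $r_M=1-\boldsymbol xe^{\boldsymbol T_3t}\boldsymbol u$, and (4) becomes a system of $n$ linear equations for the row vector $\boldsymbol x$.

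This system is nonsingular. A null vector would give an integrable function $\psi=\boldsymbol xe^{\boldsymbol T_3t}\boldsymbol u$ with $\psi=K(M\psi)$. By (7),

$$\int|\psi|\le\int|\psi|\,\hat K1\le\int|\psi|(1-F)$$

Since $F>0$ on $(0,\infty)$, this forces $\psi=0$ and $\boldsymbol x=0$.

Let $M$ be a mixture of finitely many fixed PH cdfs. The coefficients of the system and the terms of (6) are integrals of products of matrix exponentials. They are evaluated by inverting Kronecker sums of stable matrices, which are again stable. Hence $c(M)$ is a rational function of the $4n$ parameters and the mixing weights, with a denominator that is nonzero at all valid values.

**Result 6.1**. For each $n\ge1$, there are $8n+1$ PH middle servers whose exact throughputs determine every pair in $\mathcal P_n$ up to reversal. No set of fewer than $4n$ middle servers with finite means has this property.

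The upper bound uses a dimension count of the kind in Sontag [10]. Let $X\subset\mathbb R^{8n}$ consist of the parameter vectors of two pairs in $\mathcal P_n$ that are not equal up to reversal. Every irreducible component of the Zariski closure of $X$ meets $X$. Choose one point of $X$ in each component.

By Result 5.3, each chosen point has a PH middle server for which $c\ne c^*$. Over the mixtures of these middle servers, each of the finitely many differences $c-c^*$ is a nonzero rational function of the weights. Some mixture, which is again PH, therefore makes all of them nonzero.

For this middle server, the numerator of $c-c^*$ is a polynomial in the $8n$ parameters that vanishes identically on no component. The points of $X$ where $c=c^*$ thus have a Zariski closure of smaller dimension. Replace $X$ by this subset and repeat. After at most $8n+1$ steps, the set is empty.

For the lower bound, let each end server be a mixture of an atom at zero and $n$ exponential distributions with distinct ordered rates. Take the rates of the two servers from disjoint open intervals. This parametrizes pairs, no two equal up to reversal, by an open subset of $\mathbb R^{4n}$.

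For any fixed middle server, $c$ is continuous on this set, because Result 2.1 makes it a uniform limit of the continuous functions obtained from PH middle servers. By the Borsuk–Ulam theorem, no continuous map from this set to $\mathbb R^k$ with $k<4n$ is injective.

## 7 Numerical results

Constant middle servers are not enough in Result 5.3. As an example, let $A$ and $B$ take the values 0 and 1, with $\Pr(A=1)=p_1<1$ and $\Pr(B=1)=p_3<1$. On $(0,1]$, equation (4) reads $r=1-p_3+p_1p_3Mr$. Then (6) gives

$$c(M)=E\max(1,S_2)-\int_0^1\frac{(1-p_1)(1-p_3)M(t)}{1-p_1p_3M(t)}\,dt$$

Table 1 compares two overlapping pairs that are not reversals of each other. Every constant middle server gives them the same throughput, while a middle server with two values separates them.

| Middle service time | $(p_1,p_3)=(1/2,\,1/2)$ | $(p_1,p_3)=(1/3,\,3/5)$ |
|---|---|---|
| Constant $d\le1$ | $(2+d)/3$ | $(2+d)/3$ |
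| Constant $d>1$ | $d$ | $d$ |
| 0 or 1, equally likely | $6/7\approx0.8571$ | $23/27\approx0.8519$ |

Table 1: Mean cycle times for two pairs of end servers

## 8 Conclusions

For a saturated bufferless line of three servers with independent service times of finite mean, the throughput as a function of the middle server determines overlapping end servers up to reversal. For nonoverlapping end servers, it determines exactly the slower one. In the PH class of order at most $n$, the least number of fixed middle servers that identifies every pair up to reversal lies between $4n$ and $8n+1$.

These results concern exact throughputs, and no bound is given on the effect of measurement error. It also remains open whether the four values in Result 5.3 can be reduced to two or three.
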